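\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

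\title{A sharp learning rate threshold for stochastic gradient descent\\
in the training of shallow artificial neural networks with\\
smoothed ReLU activation for constant target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jentzen and Riekert showed that stochastic gradient descent (SGD) drives the risk of a shallow ReLU network to zero if the target function is constant, the inputs and the initial value are bounded, and the learning rates are small and not summable. We show that this fails for every continuously differentiable activation function which behaves like ReLU at infinity, in a sense which covers softplus, GELU, and SiLU. For every input dimension, every width of at least two, and every mini-batch size we give a bounded input distribution and a bounded initial distribution with the following property. For the learning rates $\gamma(n+1)^{-\alpha}$ with $0\le\alpha<1/3$ and any sufficiently small $\gamma>0$, the risk tends to infinity in expectation and with positive probability. The exponent $1/3$ is optimal. For $1/3\le\alpha\le1$, all bounded input and initial distributions, and sufficiently small $\gamma$, the risk tends to zero in expectation, and also almost surely if the activation function has a Lipschitz continuous derivative.
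\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) are usually trained by stochastic gradient descent (SGD) optimization methods. Convergence results for ANNs of a fixed size often assume that the SGD process stays bounded (cf., e.g., \cite{DK}), and there are few situations in which this assumption can be verified.

Constant target functions provide such a situation. For ANNs with one hidden layer and rectified linear unit (ReLU) activation, Cheridito et al.~\cite{CJRR} found a Lyapunov function for deterministic gradient descent. Jentzen \& Riekert~\cite[Theorem~1.1]{JR} used it to prove that the SGD process has a deterministic bound and that its risk converges to zero almost surely and in $L^1$. Their result holds for every bounded input distribution and all non-summable learning rates which are small in terms of the initial value, in particular for constant ones. We refer to Hutzenthaler et al.~\cite{HJPRS} for the extension to deep ReLU ANNs.

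There is also a considerable literature on negative results. We refer, e.g., to \cite{CJR,DJR} for non-convergence of SGD to the optimal risk and to \cite{GJL,KGDJ} for gradient flows whose parameters diverge, including flows for smooth activation functions. These results concern non-constant target functions. Spikes of the loss caused by learning rates which are large relative to the initial curvature are studied, e.g., in \cite{GH,Lew}.

In this work we determine how much of \cite[Theorem~1.1]{JR} survives when the kink of the ReLU function is smoothed. The question arises from \cite{JR} itself, where the SGD process is defined through continuously differentiable approximations of ReLU. It turns out that all three conclusions can fail, at arbitrarily small constant learning rates and for one fixed bounded initial distribution. Convergence of the risk is restored if the learning rates decay like $n^{-1/3}$, and no slower power suffices. We are not aware of an earlier divergence result for SGD with a constant target function in this regime.

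Before we state a special case of our results in Theorem~\ref{thm:intro}, we explain the objects which appear in it. We consider activation functions $\sigma\in C^1(\R,\R)$ with
\begin{equation}\label{eq:sigma}
\lim_{z\to\infty}\sigma'(z)=1,\qquad
\sup_{z\in\R}|z\sigma'(z)-\sigma(z)|<\infty,\qquad
\sup_{z\le0}\bigl(|z\sigma(z)|+|z^2\sigma'(z)|\bigr)<\infty .
\end{equation}
Examples are softplus $\ln(1+e^z)$, SiLU $z/(1+e^{-z})$, GELU $\frac z2(1+\operatorname{erf}(z/\sqrt2))$, each of the approximations $k^{-1}\ln(1+k^{-1}e^{kz})$, $k\in\N$, from \cite[Proposition~2.2]{JR}, and every $C^2$-function which equals ReLU outside a bounded interval. All of them have a Lipschitz continuous derivative.

An ANN with $d$ inputs and $H$ hidden neurons has $\fd=dH+2H+1$ parameters. We write $\theta=(u_1,\dots,u_H,v_1,\dots,v_H,c)\in\R^\fd$ with inner parameters $u_i\in\R^{d+1}$, outer weights $v_i\in\R$, and output bias $c\in\R$. With $\tilde x=(x,1)$ for $x\in\R^d$, its realization function is
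\begin{equation}\label{eq:net}
\sN^\theta(x)=c+\textstyle\sum_{i=1}^H v_i\,\sigma(\langle u_i,\tilde x\rangle).
\end{equation}
The number $\xi$ in Theorem~\ref{thm:intro} is the value of the target function, $M$ is the mini-batch size, and $\cL$ is the true risk. Throughout, $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm.

\begin{theorem}\label{thm:intro}
Let $d,M\in\N$, $H\in\N\cap[2,\infty)$, $\fd=dH+2H+1$, $\xi\in\R$, let $\sigma\in C^1(\R,\R)$ satisfy \eqref{eq:sigma}, assume that $\sigma'$ is Lipschitz continuous, and let $\sN^\theta$, $\theta\in\R^\fd$, be given by \eqref{eq:net}. Let $X^{n,m}$, $n,m\in\N_0$, be independent and uniformly distributed on the union of the two balls in $\R^d$ with radius $\frac12$ and centers $(\pm\frac52,0,\dots,0)$, and let $\cL(\theta)=\E[(\sN^\theta(X^{0,0})-\xi)^2]$. Then there exist $\fr,\fg\in(0,\infty)$ with the following property. If $\gamma\in(0,\fg]$, $\alpha\in[0,1]$, if $\Theta_0$ is independent of $(X^{n,m})_{n,m\in\N_0}$ and uniformly distributed on $\{\theta\in\R^\fd\colon\|\theta\|\le\fr\}$, and if for all $n\in\N_0$
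\[
\Theta_{n+1}=\Theta_n-\frac{\gamma}{(n+1)^\alpha}\,\nabla_\theta\biggl[\frac1M\sum_{m=1}^M\bigl(\sN^\theta(X^{n,m})-\xi\bigr)^2\biggr]\bigg|_{\theta=\Theta_n},
\]
then
\begin{enumerate}
\item there is no $\fC\in\R$ with $\P(\sup_{n}\|\Theta_n\|\le\fC)=1$,
\item for $\alpha<\frac13$ we have $\P(\lim_{n\to\infty}\cL(\Theta_n)=\infty)>0$ and $\lim_{n\to\infty}\E[\cL(\Theta_n)]=\infty$, and
\item for $\alpha\ge\frac13$ we have $\P(\lim_{n\to\infty}\cL(\Theta_n)=0)=1$ and $\lim_{n\to\infty}\E[\cL(\Theta_n)]=0$.
\end{enumerate}
\end{theorem}

For ReLU, in contrast, \cite[Theorem~1.1]{JR} gives the conclusions of item~(iii) for all $\alpha\in[0,1]$ and all small $\gamma$.

Theorem~\ref{thm:intro} follows from Theorem~\ref{thm:div} in Subsection~\ref{ss:div} and Theorem~\ref{thm:conv} in Subsection~\ref{ss:conv}. These results treat more general learning rates $\gamma_n$, and the decisive quantity is $\sup_n\gamma_n\sqrt{t_n}$ with $t_n=\sum_{k<n}\gamma_k$. They show that, as long as the learning rates and this quantity are small, the essential supremum of $\|\Theta_n\|$ in Theorem~\ref{thm:intro} has the exact order $t_n^{1/4}$. They also show that the expected risk diverges for $\alpha<\frac13$ if the inputs are uniformly distributed on $[-3,3]^d$. The divergence is caused by events whose probability may be extremely small, and we make no divergence claim for typical trajectories or for deterministic gradient descent. We also need a certain parameter vector, which does not depend on the learning rates, to lie in the support of the initial distribution.

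The exponent can be understood as follows. Up to an additive constant, the Lyapunov function of \cite{CJRR,JR} is the sum of
\begin{equation}\label{eq:PhiPsi}
\Phi(\theta)=(c-\xi)^2+\textstyle\sum_{i=1}^Hv_i^2
\qquad\text{and}\qquad
\Psi(\theta)=(c-\xi)^2+\sum_{i=1}^H\|u_i\|^2 .
\end{equation}
For every activation function, a sufficiently small step with residual $r=\sN^\theta(x)-\xi$ decreases $\Phi$ by an amount of order $\gamma_nr^2$. Without homogeneity, the same step can increase $\Psi$ by an amount of order $\gamma_n|r|$. Residuals of size $t_N^{-1/2}$ can therefore be afforded for $N$ steps, and they might raise $\Psi$ to the order $\sqrt{t_N}$. The recursion becomes unstable when $\gamma_N\Psi$ is large. The main part of our work is to show that for every $C^1$-function with \eqref{eq:sigma} some sequence of samples does make the increments of $\Psi$ add up.

Several ingredients have predecessors. Steering SGD by the choice of the samples appears in \cite{Liu,Shu}. Producing a drift by closed loops is a classical device of nonholonomic control (cf., e.g., \cite{Mon}), and the related Lie bracket computations are used to study conservation laws of ANNs in \cite{MGP,BH}. The comparison of doubly exponential growth with exponentially small probabilities is taken from the analysis of the Euler method in Hutzenthaler et al.~\cite{HJK}. In the convergence proof we use a bias--variance decomposition as in least squares regression (cf., e.g., \cite{BM}) and a potential in the spirit of those for weakly convex optimization in \cite{DD,MJ}.

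\section{Divergence of stochastic gradient descent (SGD) processes}\label{sec:div}

The main result of this section is Theorem~\ref{thm:div}. Its proof rests on three deterministic statements. Proposition~\ref{prop:steer} provides samples which make the inner parameters as large as $t_N^{1/4}$. Lemma~\ref{lem:ignite} provides further samples which lead into an open set of unstable parameter vectors. Lemma~\ref{lem:blow} shows that this instability reproduces itself. The proof of Proposition~\ref{prop:steer}, in turn, uses the single steps from Lemma~\ref{lem:step} to follow the loops from Lemma~\ref{lem:loops}. These loops exist because of Lemma~\ref{lem:J}, which is the statement that fails for ReLU.

\subsection{Mathematical framework for SGD processes}

\begin{setting}\label{set:sgd}
Let $d,H\in\N$, $\fd=dH+2H+1$, $\xi\in\R$, $\mathbf a\in(0,\infty)$, let $\sigma\in C^1(\R,\R)$ satisfy \eqref{eq:sigma}, let $\sN^\theta$, $\Phi$, $\Psi$ be given by \eqref{eq:net} and \eqref{eq:PhiPsi}, and write $r^\theta=\sN^\theta-\xi$ and $z_i(x)=\langle u_i,\tilde x\rangle$. Let $X^{n,m}$, $n,m\in\N_0$, be i.i.d.\ random variables with values in $[-\mathbf a,\mathbf a]^d$ and law $\mu$, and let $\cL(\theta)=\int(r^\theta)^2\,\dd\mu$. Let $(M_n)_{n\in\N_0}\subseteq\N$, $(\gamma_n)_{n\in\N_0}\subseteq(0,1]$, and $t_n=\sum_{k=0}^{n-1}\gamma_k$. Let $\Theta_0$ be an $\R^\fd$-valued random variable which is independent of $(X^{n,m})_{n,m\in\N_0}$, and for $n\in\N_0$ let $\Theta_{n+1}=\Theta_n-\gamma_n\fG_n$, where $\fL_n$ and $\fG_n$ are the value and the gradient at $\Theta_n$ of
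\[
\R^\fd\ni\theta\mapsto\tfrac1{M_n}\textstyle\sum_{m=1}^{M_n}\bigl(r^\theta(X^{n,m})\bigr)^2\in\R .
\]
Let $\F_n$ be the sigma-algebra generated by $\Theta_0$ and $X^{k,m}$, $k<n$, $m\in\N_0$.
\end{setting}

Replacing $c$ by $c-\xi$ reduces Setting~\ref{set:sgd} to the case $\xi=0$ and changes norms by at most $|\xi|$. Note that \eqref{eq:sigma} implies that $\sigma'$ is bounded and that $\lim_{z\to\infty}\sigma(z)/z=1$. We denote increments in one step by $\Delta$. A step with learning rate $\gamma$ and samples $x_1,\dots,x_{M'}$ is given, with $\lambda_m=-2\gamma r^\theta(x_m)/M'$, by
\begin{equation}\label{eq:update}
\Delta c=\sum_m\lambda_m,\qquad
\Delta v_i=\sum_m\lambda_m\sigma(z_i(x_m)),\qquad
\Delta u_i=v_i\sum_m\lambda_m\sigma'(z_i(x_m))\tilde x_m .
\end{equation}

\begin{setting}\label{set:red}
Assume Setting~\ref{set:sgd}, assume $\xi=0$ and $H\ge2$, let $e\in\R^d$ be a unit vector, and let $H_1=H-1$, $H_2=1$, $\varsigma_1=1$, $\varsigma_2=-1$, $I=[-3,-2]\cup[2,3]$. A \emph{reduced state} is a tuple $(u_1,u_2,v_1,v_2,c)$ with $u_i=(w_i,b_i)\in\R^2$ and $v_1,v_2,c\in\R$. We identify it with the parameter vector whose first $H_1$ neurons have the parameters $(w_1e,b_1)$, $v_1$, whose last neuron has the parameters $(w_2e,b_2)$, $v_2$, and whose output bias is $c$. For a reduced state we write
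\[
v=(v_1,v_2)\qquad\text{and}\qquad y=(b_1,\|u_1\|^2,b_2,\|u_2\|^2),
\]
and we say that it has \emph{scale} $W>0$ if $\|u_i-W(\varsigma_i,-\frac52)\|\le\frac W{16}$ for $i\in\{1,2\}$.
\end{setting}

By a \emph{step at $x\in I$} we mean a step in which all samples equal $xe$. It maps reduced states to reduced states, regardless of the mini-batch size. With $z_i=w_ix+b_i$, $r=c+\sum_{i=1}^2H_iv_i\sigma(z_i)$, and $\lambda=-2\gamma r$ it reads
\begin{equation}\label{eq:red}
\Delta c=\lambda,\qquad\Delta v_i=\lambda\sigma(z_i),\qquad\Delta u_i=\lambda v_i\sigma'(z_i)(x,1).
\end{equation}
Since $\|(x,1)\|\le4$ on $I$, a reduced state with scale $W$ satisfies for $\{i,j\}=\{1,2\}$ that
\begin{equation}\label{eq:scale}
z_i(2\varsigma_i)\le-\tfrac W4,\qquad\tfrac W4\le z_i(3\varsigma_i)\le W,\qquad z_j\le-W\ \text{ on }\varsigma_i[2,3].
\end{equation}

\subsection{Non-integrability properties of smoothed ReLU functions}

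\begin{lemma}\label{lem:J}
Let $\sigma\in C^1(\R,\R)$ satisfy \eqref{eq:sigma}. Then there exists a non-empty open interval $J$ on which $\sigma'>0$ and $\sigma\ne0$ such that all $a_0,a_1,p_0,p_1\in\R$ with
\begin{equation}\label{eq:ode}
\forall\,z\in J\colon\quad(a_0+a_1z)\frac{\sigma'(z)}{\sigma(z)}=p_0+p_1\ln|\sigma(z)|
\end{equation}
satisfy $a_0=a_1=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
Let $z_0\in[-\infty,\infty)$ be minimal such that $\sigma>0$ and $\sigma'>0$ on $(z_0,\infty)$.

Assume first that $\sigma$ is not affine on $(z_0,\infty)$, and take $J=(z_0,\infty)$. The left-hand side of \eqref{eq:ode} tends to $a_1$ as $z\to\infty$. Hence $p_1=0$, $p_0=a_1$, and $(a_0+a_1z)\sigma'=a_1\sigma$ on $J$. If $a_1\ne0$, then $a_0+a_1z$ has no zero in $J$ and $\sigma(z)/(a_0+a_1z)$ is constant, which we have excluded. Thus $a_1=0$, and therefore $a_0=0$.

Assume next that $\sigma$ is affine on $(z_0,\infty)$. Its slope there is $1$, so that $z_0>-\infty$. The continuity of $\sigma'$ gives $\sigma'(z_0)=1$, and the minimality of $z_0$ then gives $\sigma(z_0)=0$. Let $z_*<z_0$ be minimal such that $\sigma'>0$ on $J=(z_*,z_0)$. Then $\sigma<0$ on $J$. Since $\lim_{z\to-\infty}\sigma(z)=0$, we have $z_*>-\infty$ and $\sigma'(z_*)=0>\sigma(z_*)$. Multiplying \eqref{eq:ode} by $\sigma(z)$ and letting $z\uparrow z_0$ shows that $a_0+a_1z_0=0$. The left-hand side of \eqref{eq:ode} hence tends to $a_1$ as $z\uparrow z_0$, so that $p_1=0$ and $p_0=a_1$. It tends to $0$ as $z\downarrow z_*$. This shows that $a_1=a_0=0$.
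\end{proof}

In Setting~\ref{set:red} we fix such an interval $J$, denote by $\mathfrak s\in\{-1,1\}$ the sign of $\sigma$ on $J$, and let $S=\{|\sigma(z)|\colon z\in J\}$, which is an open interval. For $v\in(0,\infty)^2$ with $H_1v_1^2+H_2v_2^2<1$ let
\[
\bar c(v)=-\mathfrak s\,(1-H_1v_1^2-H_2v_2^2)^{1/2}\qquad\text{and}\qquad q_i(v)=\frac{|\bar c(v)|}{H_iv_i}.
\]
The map $q=(q_1,q_2)$ is a smooth diffeomorphism onto $(0,\infty)^2$, with inverse $v_i=(H_iq_i)^{-1}(1+\sum_j(H_jq_j^2)^{-1})^{-1/2}$. Hence $U=q^{-1}(S^2)\subseteq(0,1)^2$ is non-empty, open, and connected. For $v\in U$ let $\zeta_i(v)$ be the unique point of $J$ with
\begin{equation}\label{eq:zeta}
\bar c(v)+H_iv_i\sigma(\zeta_i(v))=0,
\end{equation}
and define continuous functions $F_1,F_2\colon U\to\R^4$ by
\[
F_1=v_1\frac{\sigma'(\zeta_1)}{\sigma(\zeta_1)}\,(1,2\zeta_1,0,0)\qquad\text{and}\qquad
F_2=v_2\frac{\sigma'(\zeta_2)}{\sigma(\zeta_2)}\,(0,0,1,2\zeta_2).
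\]
Lemma~\ref{lem:step} will show that $F_i$ is the rate at which $y$ changes when $v_i$ is moved by samples with a small residual. Fix $v^*\in U$. A \emph{loop} is a closed polygon in $U$ which starts at $v^*$ and has an even number of edges, such that only $v_1$ varies on the odd edges and only $v_2$ varies on the even edges. Edges of length zero are allowed. For a loop $\Gamma$ let $\cI(\Gamma)=\int_\Gamma(F_1\,\dd v_1+F_2\,\dd v_2)\in\R^4$.

\begin{lemma}\label{lem:loops}
Assume Setting~\ref{set:red}. Then for every $\kappa\in\{-1,1\}^4$ there exists a loop $\Gamma_\kappa$ with $\kappa_l\,\cI_l(\Gamma_\kappa)\ge2$ for all $l\in\{1,2,3,4\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:loops}]
Loops can be concatenated and reversed, so the vectors $\cI(\Gamma)$ form an additive subgroup of $\R^4$. It suffices to show that they span $\R^4$, because then the subgroup contains a lattice of full rank, which meets every translate of every orthant.

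Let $\nu\in\R^4$ be orthogonal to all $\cI(\Gamma)$. Since $U$ is open and connected, integration along axis-parallel paths from $v^*$ defines $\Xi\in C^1(U,\R)$ with
\[
\partial_i\Xi=\langle\nu,F_i\rangle=v_i\,g_i(\tau_i),
\]
where $\tau_i=\ln q_i$ and the continuous function $g_i\colon\ln S\to\R$ is determined by
\[
g_i(\ln|\sigma(z)|)=(\nu_{2i-1}+2\nu_{2i}z)\,\sigma'(z)/\sigma(z),\qquad z\in J.
\]
Observe that $\partial_j\tau_i=-H_jv_j/\bar c^{\,2}$ for $j\ne i$, and that $(\tau_1,\tau_2)$ is a smooth diffeomorphism from $U$ onto $(\ln S)^2$. In the sense of distributions we thus have
\[
0=\partial_2\partial_1\Xi-\partial_1\partial_2\Xi=-\frac{v_1v_2}{\bar c^{\,2}}\bigl(H_2\,g_1'(\tau_1)-H_1\,g_2'(\tau_2)\bigr).
\]
Hence $H_2g_1'(\tau_1)=H_1g_2'(\tau_2)$ on $(\ln S)^2$. Differentiating with respect to $\tau_i$ gives $g_i''=0$, so that $g_1$ and $g_2$ are affine. Lemma~\ref{lem:J} therefore shows that $\nu=0$.
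\end{proof}

\subsection{Lower estimates for the growth of the inner parameters}

\begin{lemma}\label{lem:step}
Assume Setting~\ref{set:red} and let $K\subseteq U$ be compact. Then there exist $C\ge1$, $\delta_0\in(0,1]$, and a function $\eta\colon(0,\delta_0]\to\R$ with $\lim_{\delta\downarrow0}\eta(\delta)=0$ which have the following property. Let $0<\eps\le\delta\le\delta_0$, $\gamma\in(0,1]$, $\{i,j\}=\{1,2\}$, $|h|\le\gamma\eps/C$, and consider a reduced state with
\begin{equation}\label{eq:adm}
v\in K,\qquad|c-\bar c(v)|\le\delta,\qquad\text{and some scale }W\ge1/\delta .
\end{equation}
Then there exists $x\in I$ such that the step at $x$ with learning rate $\gamma$ satisfies
\begin{gather*}
\Delta v_i=h,\qquad|\Delta v_j|\le C\delta|h|,\qquad|\Delta\Phi|\le C\eps|h|,\\
\|\Delta y-hF_i(v)\|\le\eta(\delta)|h|,\qquad|\Delta c|+\|\Delta u_1\|+\|\Delta u_2\|\le C|h| .
\end{gather*}
\end{lemma}

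\begin{proof}[Proof of Lemma~\ref{lem:step}]
In this proof implied constants depend only on $\sigma$, $H$, and $K$, and $\delta_0$ is sufficiently small. Let $J'\subseteq J$ be a compact interval whose interior contains $\zeta_1(K)\cup\zeta_2(K)$. Then
\[
\bigl[\zeta_i(v)-\sqrt\delta,\zeta_i(v)+\sqrt\delta\,\bigr]\subseteq J'\subseteq[-W/4,W/4].
\]
By \eqref{eq:scale}, the first of these intervals is the image under $z_i$ of an interval $I'\subseteq\varsigma_i[2,3]$. On $I'$ we obtain from \eqref{eq:sigma}, \eqref{eq:scale}, and \eqref{eq:zeta} that
\begin{equation}\label{eq:tail}
|\sigma(z_j)|+(1+|z_j|)|\sigma'(z_j)|=O(\delta),\qquad
r=H_iv_i\bigl(\sigma(z_i)-\sigma(\zeta_i(v))\bigr)+O(\delta).
\end{equation}
Since $\min_{J'}\sigma'>0$, the residual $r$ is below $-\delta$ at one endpoint of $I'$ and above $\delta$ at the other. Hence $I'$ has a subinterval on which $|r|\le\eps$ and at whose endpoints $r$ equals $-\eps$ and $\eps$. On this subinterval the continuous function $\Delta v_i=-2\gamma r\sigma(z_i)$ attains all values of modulus at most $2\gamma\eps\min_{J'}|\sigma|$. For large $C$ we can thus choose $x$ with $|r|\le\eps$ and $\Delta v_i=h$.

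For this $x$ we have $|\lambda|\le2\eps$ and $\lambda=h/\sigma(z_i)=O(|h|)$. Moreover, \eqref{eq:red} gives for $l\in\{1,2\}$ that
\begin{align*}
\Delta\Phi&=2\lambda r+\lambda^2\bigl(1+H_1\sigma(z_1)^2+H_2\sigma(z_2)^2\bigr),\\
\Delta(b_l,\|u_l\|^2)&=\lambda v_l\sigma'(z_l)\,(1,2z_l)+O(\lambda^2).
\end{align*}
The claimed estimates follow from these identities, \eqref{eq:red}, \eqref{eq:tail}, the bound $|z_i-\zeta_i(v)|\le\sqrt\delta$, and the uniform continuity of $\sigma'/\sigma$ on $J'$.
\end{proof}

\begin{prop}\label{prop:steer}
Assume Setting~\ref{set:red}. Then there exist a reduced state $\vartheta$ and $\fK\ge1$, which depend only on $\sigma$ and $H$, with the following property. For all $N\in\N$ and $W$ with $\fK\le W\le t_N^{1/4}/\fK$ there exist $x_0,\dots,x_{N-1}\in I$ such that the steps at these points with the learning rates $\gamma_0,\dots,\gamma_{N-1}$ lead from $\vartheta$ to a reduced state with
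\begin{equation}\label{eq:target}
|c|\le\fK,\qquad\fK^{-1}\le v_i\le1,\qquad\|u_i-W(\varsigma_i,-\tfrac52)\|\le\fK\qquad(i\in\{1,2\}).
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:steer}]
Fix the sixteen loops from Lemma~\ref{lem:loops}, let $K\subseteq U$ be a compact neighborhood of their union, let $C$ be the constant from Lemma~\ref{lem:step}, and let $D=2+\max_{\kappa,l}|\cI_l(\Gamma_\kappa)|$. We will choose first $\delta$ small and then $\fK\ge1/\delta$ large. Implied constants depend only on $\sigma$ and $H$. For $k\in\N_0$ let
\[
W_k=(\delta^{-2}+k/8)^{1/2},\qquad y^k=\bigl(-\tfrac52W_k,\tfrac{29}4W_k^2,-\tfrac52W_k,\tfrac{29}4W_k^2\bigr),
\]
and note that $|y_l^{k+1}-y_l^k|\le1$ for all $l$. Let $\vartheta$ be the reduced state with $v=v^*$, $c=\bar c(v^*)$, and $u_i=W_0(\varsigma_i,-\frac52)$. It satisfies $\Phi=1$ and $y=y^0$. Put
\[
\eps=\delta(1+t_N)^{-1/2}\qquad\text{and}\qquad k_*=\lceil8(W^2-\delta^{-2})\rceil\le8W^2 .
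\]

We choose the samples in rounds $k=0,\dots,k_*-1$ and stop after $N$ steps at the latest. At the start of round $k$ we pick $\kappa$ with $\kappa_l(y_l-y_l^k)\le0$ for all $l$, and we then treat the edges of $\Gamma_\kappa$ in order. On an edge associated with the coordinate $v_i$ we apply Lemma~\ref{lem:step} repeatedly, with $|h|=\gamma_n\eps/C$ in step $n$, to move $v_i$ to the $i$-th coordinate of the endpoint of the edge. The last increment is shortened so that this value is attained exactly.

We claim that \eqref{eq:adm} holds throughout. It holds for $\vartheta$. Suppose that it has held before each of the steps made so far. We verify its three conditions for the resulting state.

First, on each edge $v_i$ moves monotonically within $(0,1)$. The sum of the numbers $|h|$ on the edge is therefore at most $1$, and the other coordinate moves by at most $C\delta$. As the two coordinates are set to their exact values in alternation, $v$ stays within distance $O(\delta)$ of the current edge. Hence $v\in K$.

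Second, we have $|c^2-\bar c(v)^2|=|\Phi-1|\le\eps^2t_N\le\delta^2$. The function $|\bar c|$ is bounded away from zero on $K$, and $|\Delta c|\le\delta$. Thus $c$ keeps its sign, and $|c-\bar c(v)|=O(\delta^2)$, which is at most $\delta$.

Third, the sum of the vectors $hF_i(v)$ over a completed edge is a Riemann sum of mesh at most $\delta$ for the integral over that edge, up to displacements of size $O(\delta)$ of the evaluation points and of the initial point. Since $F_1$ and $F_2$ are uniformly continuous on $K$, for small $\delta$ the increment of $y$ in a completed round differs from $\cI(\Gamma_\kappa)$ by at most $1$ in each coordinate. From the start of one round to the start of the next, the tracking error $y_l-y_l^k$ therefore changes by an element of $\kappa_l[0,D]$. By the choice of $\kappa$, its modulus is at most $D$ at the start of every round. Hence $y=y^k+O(1)$ during round $k$. This gives $b_i=-\frac52W_k+O(1)$ and $w_i^2=W_k^2+O(W_k)$. As $|\Delta w_i|\le\delta$, the sign of $w_i$ does not change, and we obtain
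\begin{equation}\label{eq:track}
u_i=W_k(\varsigma_i,-\tfrac52)+O(1).
\end{equation}
For small $\delta$ the state thus has scale $W_k\ge1/\delta$. This proves the claim.

The learning rates used on one edge add up to at most $C/\eps+1$. Since $t_N\ge1$, all learning rates used add up to
\[
O(k_*/\eps)=O\bigl(\delta^{-1}W^2\sqrt{1+t_N}\,\bigr)=O(\delta^{-1}\fK^{-2}t_N).
\]
For large $\fK$ this is less than $t_N$, so all rounds are completed in fewer than $N$ steps. In the remaining steps we apply Lemma~\ref{lem:step} with $h=0$, which leaves the state unchanged. Combining \eqref{eq:adm}, \eqref{eq:track}, and $|W_{k_*}-W|\le1$ establishes \eqref{eq:target}.
\end{proof}

\subsection{Instability properties of SGD steps for large parameters}

For a unit vector $e\in\R^d$ and $s\in\{-1,1\}$ let $B_s\subseteq\R^d$ be the closed ball with center $\frac52se$ and radius $\frac12$. Splitting vectors into their components along $e$ and orthogonal to $e$ shows for all $x\in B_s$, $x'\in B_{\pm s}$ that
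\begin{equation}\label{eq:balls}
2\le\|\tilde x\|\le4\qquad\text{and}\qquad\pm\langle\tilde x,\tilde x'\rangle\ge4-\tfrac14-1\ge\tfrac23\|\tilde x\| .
\end{equation}
For $Q>0$ let $\cD_s(Q)$ be the set of all $\theta\in\R^\fd$ for which $v_1,\dots,v_H$ have the same sign, $|c|<Q$, and for all $i\in\{1,\dots,H\}$
\[
|v_i|,\|u_i\|\in(Q,Q^{3/2}),\qquad z_i>\tfrac12\|u_i\|\ \text{ on }B_s,\qquad z_i<-\tfrac12\|u_i\|\ \text{ on }B_{-s}.
\]
This set is open in $\R^\fd$.

\begin{lemma}\label{lem:blow}
Assume Setting~\ref{set:red} and let $M\in\N$. Then there exists $\Lambda\ge(800M)^2$, which depends only on $\sigma$, $H$, and $M$, with the following property. Let $s\in\{-1,1\}$, $\gamma\in(0,1]$, $Q>0$ satisfy $\gamma Q^2\ge\Lambda$. Starting in $\cD_s(Q)$, make at most $Q^{1/4}$ steps with learning rates in $(0,1]$ and all samples in $B_{-s}$. Then make a final step with learning rate $\gamma$ and at most $M$ samples, all in $B_1\cup B_{-1}$ and at least one in $B_s$. Then
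\begin{enumerate}
\item before each of these steps we have $|r^\theta|\ge Q$ on $B_s$ and
\item the final step leads into $\cD_{-s}(Q')$ for some $Q'\ge\gamma Q^3/(400M)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:blow}]
In this proof implied constants depend only on $\sigma$, $H$, and $M$, and $\Lambda$ is sufficiently large. In particular, $Q\ge\sqrt\Lambda$ is large. Let $\tau$ be the initial sign of the outer weights, and consider the conditions
\begin{equation}\label{eq:weak}
|c|\le2Q,\qquad\tau v_i,\|u_i\|\in[Q/2,2Q^{3/2}],\qquad\pm z_i\ge\tfrac13\|u_i\|\ \text{ on }B_{\pm s}.
\end{equation}
Under \eqref{eq:weak} we have on $B_{-s}$ that $\sigma(z_i)=O(Q^{-1})$, $\sigma'(z_i)=O(Q^{-2})$, and $r^\theta=c+O(Q^{1/2})$. The samples of a mini-batch which lie in $B_{-s}$ therefore contribute $O(Q)$ to $\Delta c$, $O(1)$ to $\Delta v_i$, and $O(Q^{1/2})$ to $\Delta u_i$ in \eqref{eq:update}. If all samples lie in $B_{-s}$, then the new output bias is $(1-2\gamma')c+O(Q^{1/2})$, where $\gamma'\in(0,1]$ is the learning rate. In at most $Q^{1/4}$ such steps $|c|$ increases by $O(Q^{3/4})$, and $v_i$ and $u_i$ change by $O(Q^{3/4})$. By induction, \eqref{eq:weak} holds before every step.

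On $B_s$ we have $\sigma(z_i)\in[z_i/2,2z_i]$ and $\sigma'(z_i)\in[\frac12,2]$. Hence, for each $i$,
\[
\tau r^\theta\ge\tfrac16|v_i|\|u_i\|-2Q\ge\tfrac1{10}|v_i|\|u_i\|\ge Q\qquad\text{on }B_s .
\]
This establishes item~(i). In the final step let $\lambda=\sum_{m\colon x_m\in B_s}|\lambda_m|$. Then, for each $i$,
\begin{equation}\label{eq:lambda}
\lambda\ge\frac{\gamma|v_i|\|u_i\|}{5M}\ge\frac{\gamma Q^2}{20M}\ge\frac{\Lambda}{20M}.
\end{equation}
By \eqref{eq:update} and the convexity of $B_s$ there exist $\beta_i\in[\frac16,8]$, $\beta_i'\in[\frac12,2]$, and $x^{(i)}\in B_s$ such that the new parameters satisfy
\[
v_i'=-\tau\lambda\beta_i\|u_i\|+O(|v_i|),\qquad
u_i'=-\lambda\beta_i'|v_i|\,\tilde x^{(i)}+O(\|u_i\|),\qquad
|c'|\le\lambda+O(Q).
\]
The first inequality in \eqref{eq:lambda} shows that the errors in $v_i'$ and $u_i'$ have relative size $O(1/\Lambda)$. Consequently, all $v_i'$ have the sign $-\tau$, all $|v_i'|$ and $\|u_i'\|$ lie in $(\lambda Q/20,20\lambda Q^{3/2})$, and \eqref{eq:balls} gives $\mp\langle u_i',\tilde x\rangle>\frac12\|u_i'\|$ for $x\in B_{\pm s}$. Put $Q'=\lambda Q/20$. Since $\lambda$ and $Q$ are large, we have $20\lambda Q^{3/2}\le(Q')^{3/2}$ and $|c'|<Q'$. This and \eqref{eq:lambda} establish item~(ii).
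\end{proof}

\begin{lemma}\label{lem:ignite}
Assume Setting~\ref{set:red} and let $\fK,\Lambda\ge1$. Then there exist $A\ge1$ and $\fg\in(0,1]$, which depend only on $\sigma$, $H$, $\fK$, and $\Lambda$, with the following property. Let $g\in(0,\fg]$ and $W=Ag^{-1/2}$. For every sequence of learning rates in $[g/2,g]$, every reduced state with \eqref{eq:target} can be led by at most $1/g$ steps at points of $I$ into $\cD_1(Q)$ for some $Q$ with $gQ^2\ge4\Lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ignite}]
We will choose first $P\ge2\sqrt\Lambda$ large and then $\fg$ small. Put $A=P^3$ and $Q=Pg^{-1/2}$, so that $W=P^2Q$. The constants implied by $O(\cdot)$ and the positive constants implied by $\asymp$ depend only on $\sigma$, $H$, and $\fK$. Terms $o(1)$ tend to zero as $g\to0$ for fixed $P$.

In a first phase we multiply $v_1$ by $-2$ in each step until $v_1\le-Q$, and then we multiply $v_2$ by $-2$ in each step until $v_2\ge Q$. We show by induction that this is possible and that
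\begin{equation}\label{eq:pump}
\text{the state has scale }W,\qquad|c|\le P^2,\qquad|v_1|,|v_2|\in[(2\fK)^{-1},5Q].
\end{equation}
Under \eqref{eq:pump}, we obtain from \eqref{eq:sigma}, \eqref{eq:red}, and \eqref{eq:scale} that a step at $x\in\varsigma_i[2,3]$ with learning rate $\gamma\in[g/2,g]$ satisfies
\[
\Delta v_i/v_i=-2\gamma\sigma(z_i)\bigl(H_i\sigma(z_i)+O(P^2)\bigr).
\]
This is $o(1)$ at $x=2\varsigma_i$ and at most $-gW^2/30=-P^6/30$ at $x=3\varsigma_i$. Hence there exists $x$ with $\Delta v_i=-3v_i$. For this $x$ we have $|\sigma(z_i)|\ge(Hg)^{-1/2}$, since otherwise $|\Delta v_i/v_i|\le2+o(1)$. Thus $|\lambda|\le3\sqrt{Hg}\,|v_i|$. As $|v_i|$ doubles in each step, the numbers $|\lambda|$ in the first phase add up to $O(\sqrt gQ)=O(P)$. In total, $c$ therefore changes by $O(P)$, the vectors $u_1,u_2$ change by $O(PQ)=O(W/P)$, and the outer weight which is not being doubled changes by $O(P/W)=o(1)$. This preserves \eqref{eq:pump}. The first phase takes $O(\ln Q)$ steps, which is at most $g^{-1}-2$, and ends with $-v_1,v_2\in[Q/2,5Q]$.

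Next we make a step at $x=3$. Here $z_1\asymp P^2Q$ and $\lambda\asymp gP^2Q^2=P^4$. The parameters $u_2$ and $v_2$ change by $o(1)$, and afterwards
\[
v_1\asymp P^6Q,\qquad u_1=-\beta(3,1)+O(P^2Q)\ \text{ with }\beta\asymp P^4Q,\qquad c=O(P^4).
\]
Finally we make a step at $x=-3$. Now $z_1=8\beta+O(P^2Q)\asymp P^4Q$ and $z_2\asymp P^2Q$, so that $-\lambda\asymp gP^{10}Q^2=P^{12}$. Afterwards
\[
-v_1\asymp P^{16}Q,\qquad-v_2\asymp P^{14}Q,\qquad u_i=\beta_i(3,-1)+O(P^4Q),\qquad c=O(P^{12})
\]
with $\beta_1\asymp P^{18}Q$ and $\beta_2\asymp P^{12}Q$. Observe that $(3e,-1)=-\tilde x$ for $x=-3e\in B_{-1}$. For large $P$, \eqref{eq:balls} thus gives the conditions on $z_i$ in the definition of $\cD_1(Q)$, and $|v_i|,\|u_i\|>Q$. The upper bounds in that definition hold for small $g$, since $Q\to\infty$ as $g\to0$.
\end{proof}

\subsection{Divergence analysis for SGD processes}\label{ss:div}

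\begin{theorem}\label{thm:div}
Assume Setting~\ref{set:sgd}, assume $H\ge2$, let $M\in\N$ satisfy $\sup_nM_n\le M$, and let $e\in\R^d$ be a unit vector. Then there exist $\vartheta\in\R^\fd$ and $\fg,\fC\in(0,\infty)$, which depend only on $\sigma$, $d$, $H$, $M$, $\xi$, and $e$, with the following property. Assume that the support of the law of $\Theta_0$ contains $\vartheta$ and that the support of $\mu$ contains $\{xe\colon2\le|x|\le3\}$. Then
\begin{enumerate}
\item for all $n\in\N$ with $t_n\ge\fC$ we have $\P(\|\Theta_n\|>t_n^{1/4}/\fC)>0$.
\end{enumerate}
Assume in addition that
\begin{equation}\label{eq:rates}
\gamma_0\le\fg,\qquad\forall\,n\in\N_0\colon\ \tfrac{n+1}{n+2}\gamma_n\le\gamma_{n+1}\le\gamma_n,\qquad\sup\nolimits_n\gamma_n\sqrt{t_n}>\fC .
\end{equation}
Then
\begin{enumerate}[start=2]
\item we have $\lim_{n\to\infty}\E[\cL(\Theta_n)]=\infty$ and
\item if $\mu(B_1\cup B_{-1})=1$, then $\P(\lim_{n\to\infty}\cL(\Theta_n)=\infty)>0$.
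\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Assume without loss of generality that $\xi=0$. Take $\vartheta$ and $\fK$ from Proposition~\ref{prop:steer}, $\Lambda$ from Lemma~\ref{lem:blow}, and $A$ and $\fg$ from Lemma~\ref{lem:ignite}. We may assume that $\fg\le\fK^{-2}$. Let $\fC=A^2\fK^8$.

Since $\sigma\in C^1(\R,\R)$, the vector $\Theta_n$ is a continuous function of $\Theta_0$ and finitely many samples. Independence and the assumptions on the supports hence give the following principle: if $n$ steps at points of $I$ lead from $\vartheta$ into an open subset of $\R^\fd$, then $\Theta_n$ lies in this set with positive probability. Since \eqref{eq:target} implies $\|u_1\|>W$ for $W\ge\fK$, Proposition~\ref{prop:steer} with $W=t_n^{1/4}/\fK$ establishes item~(i).

Now assume \eqref{eq:rates}, and note that
\begin{equation}\label{eq:half}
\gamma_m/2\le\gamma_n\le\gamma_m\qquad\text{for }m\le n\le2m+1 .
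\end{equation}
Choose $N$ with $\gamma_N\sqrt{t_N}\ge\fC$, and put $g=\gamma_N$ and $W=Ag^{-1/2}$. Then $\fK\le W\le t_N^{1/4}/\fK$ and $N\ge t_N\ge1/g$. Proposition~\ref{prop:steer}, Lemma~\ref{lem:ignite}, \eqref{eq:half}, and the above principle provide deterministic $n_0\in[N,2N]$ and $Q_0$ with $\gamma_{n_0}Q_0^2\ge2\Lambda$ such that the event $E=\{\Theta_{n_0}\in\cD_1(Q_0)\}\in\F_{n_0}$ has positive probability. Let $p=\min\{\mu(B_1),\mu(B_{-1})\}$, which is positive.

For $k\in\N_0$ define the stopping time
\[
n_{k+1}=1+\inf\bigl\{n\ge n_k\colon\{X^{n,1},\dots,X^{n,M_n}\}\cap B_{(-1)^k}\ne\emptyset\bigr\}.
\]
Call $k$ \emph{good} if $n_{k+1}\le n_k+k+1<\infty$ and all samples used in the steps $n_k,\dots,n_{k+1}-1$ lie in $B_1\cup B_{-1}$. We claim that on $E$, if $0,\dots,k-1$ are good, then $\Theta_{n_k}\in\cD_{(-1)^k}(Q_k)$ for some $Q_k$ such that $G_k=\gamma_{n_k}Q_k^2$ satisfies
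\[
G_k\ge(2\Lambda)^{2^k}.
\]
This holds for $k=0$. Suppose that it holds for $k$ and that $k$ is good. Since $n_k\ge k$, \eqref{eq:half} shows that $\gamma_n\ge\gamma_{n_k}/2$ for $n_k\le n\le n_{k+1}$. Moreover, $Q_k^{1/4}\ge G_k^{1/8}\ge k$. Lemma~\ref{lem:blow} therefore applies and gives $Q_{k+1}\ge G_kQ_k/(800M)$. Hence $G_{k+1}\ge G_k^3/(2(800M)^2)\ge G_k^2$, which proves the claim. By item~(i) in Lemma~\ref{lem:blow}, if $E$ occurs and $0,\dots,k$ are good, then
\begin{equation}\label{eq:large}
\cL(\Theta_n)\ge pQ_k^2\ge p\,2^{2^k}\qquad\text{for }n_k\le n<n_{k+1}.
\end{equation}

Conditionally on $E$, the probability that for each $l\in\{0,\dots,k\}$ all samples of step $n_0+l$ lie in $B_{(-1)^l}$ is at least $p^{M(k+1)}$. Thus \eqref{eq:large} yields for all $k\in\N_0$ that
\[
\E[\cL(\Theta_{n_0+k})]\ge\P(E)\,p^{M(k+1)+1}\,2^{2^k}.
\]
This establishes item~(ii). If $\mu(B_1\cup B_{-1})=1$, then the conditional probability given $\F_{n_k}$ that $k$ is good is at least $1-(1-p)^{k+1}$. The probability that $E$ occurs and all $k$ are good is therefore at least $\P(E)\prod_{k\ge0}(1-(1-p)^{k+1})>0$. This and \eqref{eq:large} establish item~(iii).
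\end{proof}

\section{Convergence of SGD processes with decaying learning rates}\label{sec:conv}

In Theorem~\ref{thm:conv} we show that the growth rate $t_n^{1/4}$ and the condition on $\sup_n\gamma_n\sqrt{t_n}$ in Theorem~\ref{thm:div} are optimal up to constants. Lemma~\ref{lem:lyap} adapts the Lyapunov argument of \cite{CJRR,JR}. The passage from there to the last iterate in \cite{JR} relies on a uniform bound for the parameters, which is no longer available. We replace it by Proposition~\ref{prop:L1} for the expected risk and by Lemma~\ref{lem:growth} for almost sure convergence.

In this section $C$ denotes finite constants which depend only on $\sigma$, $d$, $H$, $\mathbf a$, and the bound $\fr$ for the initial value, and which may change from line to line. Suprema over $x$ are taken over $[-\mathbf a,\mathbf a]^d$. For $\xi=0$ we write $R_n=1+\|\Theta_n\|$, and we denote by $a_n$ and $\varphi_n(x)$ the values at $\theta=\Theta_n$ of
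\[
(c,v_1,\dots,v_H)\qquad\text{and}\qquad\bigl(1,\sigma(z_1(x)),\dots,\sigma(z_H(x))\bigr).
\]
Thus $r^{\Theta_n}=\langle a_n,\varphi_n\rangle$ and $\Phi(\Theta_n)=\|a_n\|^2$. We also write $\ell_n=\E[\cL(\Theta_n)]$.

\subsection{Lyapunov type estimates without homogeneity}

\begin{lemma}\label{lem:lyap}
Assume Setting~\ref{set:sgd}, assume $\xi=0$, and let $\fr>0$. Then there exists $\fc\in(0,1]$, which depends only on $\sigma$, $d$, $H$, $\mathbf a$, and $\fr$, such that the conditions
\begin{equation}\label{eq:small}
\P(\|\Theta_0\|\le\fr)=1\qquad\text{and}\qquad\sup\nolimits_n\gamma_n(1+\sqrt{t_n})\le\fc
\end{equation}
imply that almost surely for all $m\le n$ we have
\begin{enumerate}
\item $\|a_n\|^2+\sum_{k=0}^\infty\gamma_k\fL_k\le C$,
\item $R_n^2\le C(1+\sqrt{t_n})$ and $\|\fG_n\|^2\le CR_n^2\fL_n$, and
\item $2\gamma_n\sup_x\|\varphi_m(x)\|^2\le\frac1{4(H+1)}$.
\end{enumerate}
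\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
Since $\sigma'$ is bounded, there exists $C_0$ with $\sup_x\|\nabla_\theta\sN^\theta(x)\|\le C_0(1+\|\theta\|)$ for all $\theta$. Hence $\|\fG_n\|^2\le4C_0^2R_n^2\fL_n$ and $\sup_x\|\varphi_n(x)\|\le C_0R_n$. Let $\chi(z)=z\sigma'(z)-\sigma(z)$, which is bounded by \eqref{eq:sigma}. Observe that
\[
\langle\nabla\Phi,\nabla_\theta\sN^\theta\rangle=2r^\theta\qquad\text{and}\qquad
\langle\nabla\Psi,\nabla_\theta\sN^\theta\rangle=2r^\theta+2\textstyle\sum_{i=1}^Hv_i\chi(z_i).
\]
If $2C_0^2\gamma_kR_k^2\le1$, then $\gamma_k^2\|\fG_k\|^2\le2\gamma_k\fL_k$, and expanding the squares in \eqref{eq:PhiPsi} gives
\[
\Phi(\Theta_{k+1})\le\Phi(\Theta_k)-2\gamma_k\fL_k,\qquad
\Psi(\Theta_{k+1})\le\Psi(\Theta_k)+4\|\chi\|_\infty\gamma_k\sqrt{H\Phi(\Theta_k)\fL_k}.
\]
If this is the case for all $k<n$, then $\Phi(\Theta_n)+2\sum_{k<n}\gamma_k\fL_k\le\fr^2$, and the Cauchy--Schwarz inequality yields $\Psi(\Theta_n)\le\fr^2(1+4\|\chi\|_\infty\sqrt{Ht_n})$. As $\|\theta\|^2\le\Phi(\theta)+\Psi(\theta)$, we obtain $R_n^2\le C_1(1+\sqrt{t_n})$ with a constant $C_1$ which does not depend on $\fc$. Choose $\fc$ with $2C_0^2C_1\fc\le\frac1{4(H+1)}$. Then $2C_0^2\gamma_nR_m^2\le\frac1{4(H+1)}$ for all $m\le n$. Induction on $n$ therefore establishes all three items.
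\end{proof}

Independence ensures that $\E[\fL_n|\F_n]=\cL(\Theta_n)$ and $\E[\fG_n|\F_n]=\nabla\cL(\Theta_n)$. Under \eqref{eq:small} we thus have
\begin{equation}\label{eq:sum}
\textstyle\sum_{n=0}^\infty\gamma_n\ell_n\le C\qquad\text{and}\qquad\E\bigl[\|\fG_n\|^2\big|\F_n\bigr]\le CR_n^2\cL(\Theta_n).
\end{equation}

\subsection{Upper estimates for expected risks}

\begin{prop}\label{prop:L1}
Assume Setting~\ref{set:sgd}, $\xi=0$, and \eqref{eq:small} with $\fc$ from Lemma~\ref{lem:lyap}. Then for all $m\le n$ with $t_n-t_m\le2$ we have $\ell_n\le C\bigl(\ell_m+\sum_{k=m}^\infty\gamma_k\ell_k\bigr)$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:L1}]
Let $Z=\sum_{k\ge m}\gamma_k\fL_k$ and $\Sigma=\int\varphi_m\varphi_m^\top\,\dd\mu$. Since $\sigma'$ and the outer weights are bounded, \eqref{eq:update} and Lemma~\ref{lem:lyap} show that
\[
D:=\max_{m\le k\le n}\sup_x\|\varphi_k(x)-\varphi_m(x)\|\le C\sum_{k=m}^{n-1}\gamma_k\sqrt{\fL_k}\le C\min\{\sqrt Z,1\}.
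\]
Moreover, \eqref{eq:update} gives $a_{k+1}=(\mathrm{Id}-2\gamma_k\Sigma)a_k-2\gamma_k(\mathbf e_k^1+\mathbf e_k^2+\mathbf e_k^3)$ with
\begin{gather*}
\mathbf e_k^1=\int\langle a_k,\varphi_k-\varphi_m\rangle\varphi_m\,\dd\mu,\qquad
\mathbf e_k^2=\int r^{\Theta_k}(\varphi_k-\varphi_m)\,\dd\mu,\\
\mathbf e_k^3=\frac1{M_k}\sum_{j=1}^{M_k}(r^{\Theta_k}\varphi_k)(X^{k,j})-\int r^{\Theta_k}\varphi_k\,\dd\mu .
\end{gather*}
Fix $l\in\{m,\dots,n\}$ and let $P_k=\prod_{j=k+1}^{l-1}(\mathrm{Id}-2\gamma_j\Sigma)$. Then
\begin{equation}\label{eq:duhamel}
\Sigma^{1/2}a_l=P_{m-1}\Sigma^{1/2}a_m-\sum_{k=m}^{l-1}2\gamma_k\Sigma^{1/2}P_k(\mathbf e_k^1+\mathbf e_k^2+\mathbf e_k^3).
\end{equation}
By item~(iii) in Lemma~\ref{lem:lyap}, every eigenvalue $s$ of $\Sigma$ satisfies $0\le2\gamma_js\le1$ for $j\ge m$. The telescoping sum $\sum_{k=m}^{l-1}2\gamma_ks\prod_{j=k+1}^{l-1}(1-2\gamma_js)$ is thus at most $1$. Bounding operator norms by traces, we obtain
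\begin{equation}\label{eq:kernel}
\sum_{k=m}^{l-1}2\gamma_k\|\Sigma^{1/2}P_k\|^2\le\sum_{k=m}^{l-1}2\gamma_k\|\Sigma P_k\|\le H+1 .
\end{equation}

We now estimate the terms in \eqref{eq:duhamel}. The first has norm at most $\cL(\Theta_m)^{1/2}$. For every unit vector $w\in\R^{H+1}$ the Cauchy--Schwarz inequality gives
\[
\langle w,\Sigma^{1/2}P_k\mathbf e_k^1\rangle\le CD\Bigl(\int\langle\Sigma^{1/2}P_kw,\varphi_m\rangle^2\,\dd\mu\Bigr)^{1/2}\le CD\|\Sigma P_k\| .
\]
By \eqref{eq:kernel}, the terms with $\mathbf e_k^1$ hence contribute at most $CD$. Since $\|\mathbf e_k^2\|\le D\,\cL(\Theta_k)^{1/2}$, the terms with $\mathbf e_k^2$ contribute at most $C(\sum_{k\ge m}\gamma_k\cL(\Theta_k))^{1/2}$. The vectors $\mathbf e_k^3$ are martingale differences with $\E[\|\mathbf e_k^3\|^2|\F_k]\le\sup_x\|\varphi_k(x)\|^2\cL(\Theta_k)$, and $\Sigma$ is $\F_m$-measurable. For $T=\sum_{k=m}^{l-1}2\gamma_k\Sigma^{1/2}P_k\mathbf e_k^3$, item~(iii) in Lemma~\ref{lem:lyap} and \eqref{eq:kernel} therefore yield
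\[
\E\bigl[\|T\|^2\big|\F_m\bigr]\le\tfrac14L^*,\qquad\text{where}\quad L^*=\max_{m\le k\le n}\E[\cL(\Theta_k)|\F_m]<\infty .
\]
As $\cL(\Theta_l)^{1/2}\le\|\Sigma^{1/2}a_l\|+CD$, we have
\[
\cL(\Theta_l)\le C\Bigl(\cL(\Theta_m)+Z+\sum_{k\ge m}\gamma_k\cL(\Theta_k)\Bigr)+2\|T\|^2 .
\]
Conditioning on $\F_m$ and maximizing over $l$ gives $L^*\le C(\cL(\Theta_m)+\E[Z|\F_m])+\frac12L^*$. Absorbing the last term and taking expectations proves the claim.
\end{proof}

\subsection{Almost sure upper estimates for the growth of SGD processes}

\begin{lemma}\label{lem:growth}
Assume Setting~\ref{set:sgd}, $\xi=0$, $\sum_n\gamma_n=\infty$, and \eqref{eq:small} with $\fc$ from Lemma~\ref{lem:lyap}, and assume that $\sigma'$ is Lipschitz continuous. Then $\P(\sup_n(1+t_n)^{-1/8}R_n<\infty)=1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $f=\sqrt\cL$. The proof of Lemma~\ref{lem:lyap} shows that the process stays in the convex set $\mathcal K=\{\Phi\le\fr^2\}$. On $\mathcal K$ the map $\theta\mapsto\nabla_\theta\sN^\theta(x)$ is Lipschitz continuous, uniformly in $x$. Hence there exists $\kappa\in(0,C]$ such that for all $\theta,\psi\in\mathcal K$
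\begin{equation}\label{eq:taylor}
\sup_x\bigl|r^\psi(x)-r^\theta(x)-\langle\nabla_\theta\sN^\theta(x),\psi-\theta\rangle\bigr|\le\kappa\|\psi-\theta\|^2 .
\end{equation}
The Cauchy--Schwarz inequality and the triangle inequality in $L^2(\mu)$ thus give for all $\theta,\psi\in\mathcal K$, $p\in[0,1]$ that
\begin{align}
\langle\nabla\cL(\theta),\theta-\psi\rangle&\ge2f(\theta)\bigl(f(\theta)-f(\psi)-\kappa\|\theta-\psi\|^2\bigr),\label{eq:wc1}\\
f(\psi+p(\theta-\psi))&\le f(\psi)+p\bigl(f(\theta)-f(\psi)+2\kappa\|\theta-\psi\|^2\bigr).\label{eq:wc2}
\end{align}

For $j\in\N$ the learning rates $\gamma_k$ with $t_k\in[2^j,2^{j+1})$ add up to at least $2^{j-1}$. By \eqref{eq:sum} there exists $n_j$ with $t_{n_j}\in[2^j,2^{j+1})$ and $\ell_{n_j}\le C2^{-j}$. The numbers $S_j=\sum_{k=n_j}^{n_{j+1}-1}\gamma_k\ell_k$ are summable. Let $\rho\ge1$ and $\rho_j=2^{j/8}\rho$. For fixed $j\in\N$ consider
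\[
\nu=\min\bigl\{n_{j+1},\inf\{k\ge n_j\colon R_k>\rho_j\}\bigr\}\qquad\text{and}\qquad E_j=\{R_{n_j}\le\rho_{j-1},\ R_\nu>\rho_j\}.
\]

To estimate $\P(E_j)$ we use a moving average of the iterates. Let $A=3\kappa+1$, let $p_k\in[0,1)$ solve $p_k=4A\gamma_kf(\Theta_k)(1-p_k)$, and put $Y_{n_j}=\Theta_{n_j}$,
\[
Y_{k+1}=Y_k+p_k(\Theta_k-Y_k)\in\mathcal K,\qquad D_k=\|\Theta_k-Y_k\|\qquad(k\ge n_j).
\]
Since $\Theta_{k+1}-Y_{k+1}=(1-p_k)(\Theta_k-Y_k)-\gamma_k\fG_k$, we obtain from \eqref{eq:sum} and \eqref{eq:wc1} that
\[
A\,\E[D_{k+1}^2|\F_k]\le A(1-p_k)D_k^2-p_k\bigl(f(\Theta_k)-f(Y_k)-\kappa D_k^2\bigr)+C\gamma_k^2R_k^2\cL(\Theta_k).
\]
Adding \eqref{eq:wc2} shows that $\mathcal E_k=f(Y_k)+AD_k^2$ satisfies
\[
\E[\mathcal E_{k+1}|\F_k]\le\mathcal E_k-p_kD_k^2+C\gamma_k^2R_k^2\cL(\Theta_k).
\]
Let $T_1=\sum_{k=n_j}^{\nu-1}p_k$ and $T_2=D_\nu^2+\sum_{k=n_j}^{\nu-1}p_kD_k^2$. For $n_j\le k<\nu$ we have $\gamma_kR_k^2\le2^{-j/2}\rho_j^2$. The Cauchy--Schwarz inequality and optional stopping therefore yield
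\[
\E[T_1^2]\le C2^jS_j\qquad\text{and}\qquad\E[T_2]\le C2^{-j/2}(1+\rho_j^2S_j).
\]
On $E_j$ we have
\[
(1-2^{-1/8})\rho_j\le\|\Theta_\nu-\Theta_{n_j}\|\le D_\nu+\textstyle\sum_{k=n_j}^{\nu-1}p_kD_k\le\sqrt{(1+T_1)T_2},
\]
so that $T_1>2^{j/2}$ or $T_2\ge2^{-j/2}\rho_j^2/C$. Markov's inequality gives $\P(E_j)\le C(S_j+2^{-j/4})$, where $C$ does not depend on $\rho$.

Given $j_0\in\N$, Lemma~\ref{lem:lyap} allows us to choose $\rho$ such that $R_k\le\rho$ almost surely for all $k\le n_{j_0}$. Outside $\bigcup_{j\ge j_0}E_j$ we then obtain by induction that $R_k\le\rho_j\le\rho\,t_k^{1/8}$ for all $j\ge j_0$ and $n_j\le k\le n_{j+1}$. The supremum in the lemma is thus infinite with probability at most $C\sum_{j\ge j_0}(S_j+2^{-j/4})$. Letting $j_0\to\infty$ proves the claim.
\end{proof}

\subsection{Convergence analysis and optimality of the threshold}\label{ss:conv}

\begin{theorem}\label{thm:conv}
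Assume Setting~\ref{set:sgd} and let $\fr>0$. Then there exist $\fc,\fC\in(0,\infty)$, which depend only on $\sigma$, $d$, $H$, $\mathbf a$, $\xi$, and $\fr$, such that \eqref{eq:small} and $\sum_n\gamma_n=\infty$ imply that
\begin{enumerate}
\item $\P(\forall\,n\in\N_0\colon\|\Theta_n\|\le\fC(1+t_n)^{1/4})=1$,
\item $\lim_{n\to\infty}\E[\cL(\Theta_n)]=0$, and
\item $\P(\lim_{n\to\infty}\cL(\Theta_n)=0)=1$, provided that $\sigma'$ is Lipschitz continuous.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Assume without loss of generality that $\xi=0$. Lemma~\ref{lem:lyap} establishes item~(i).

For $n$ with $t_n\ge1$ let $n'$ be the largest index with $t_n-t_{n'}\ge1$. Then $t_n-t_{n'}\le2$, and there exists $m\in\{n',\dots,n-1\}$ with $\ell_m\le\sum_{k\ge n'}\gamma_k\ell_k$. Proposition~\ref{prop:L1} hence gives $\ell_n\le C\sum_{k\ge n'}\gamma_k\ell_k$. Since $n'\to\infty$ as $n\to\infty$, \eqref{eq:sum} establishes item~(ii).

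Now let $\sigma'$ be Lipschitz continuous. The bound for the outer weights implies that $\sup_x|r^{\Theta_n}(x)|\le CR_n$ and $\sup_x|r^{\Theta_{n+1}}(x)-r^{\Theta_n}(x)|\le CR_n\gamma_n\|\fG_n\|$. Together with \eqref{eq:taylor} this shows that
\[
\cL(\Theta_{n+1})\le\cL(\Theta_n)-\gamma_n\langle\nabla\cL(\Theta_n),\fG_n\rangle+CR_n^2\gamma_n^2\|\fG_n\|^2 .
\]
By \eqref{eq:sum} we obtain $\E[\cL(\Theta_{n+1})|\F_n]\le\cL(\Theta_n)+\beta_n$ with $\beta_n=C\gamma_n^2R_n^4\cL(\Theta_n)$. Almost surely, $\sup_n\gamma_nR_n^4<\infty$ by Lemma~\ref{lem:growth} and \eqref{eq:small}, and $\sum_n\gamma_n\cL(\Theta_n)<\infty$ by \eqref{eq:sum}. Hence $\sum_n\beta_n<\infty$ almost surely. The Robbins--Siegmund theorem~\cite{RS} states that if $(Z_n)$ and $(\beta_n)$ are non-negative adapted processes with $\E[Z_{n+1}|\F_n]\le Z_n+\beta_n$, then $(Z_n)$ converges almost surely on $\{\sum_n\beta_n<\infty\}$. Thus $\cL(\Theta_n)$ converges almost surely. The limit is zero because $\sum_n\gamma_n\cL(\Theta_n)<\infty=\sum_n\gamma_n$. This establishes item~(iii).
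\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Let $e=(1,0,\dots,0)$ and $\mathbf a=3$, take $\vartheta$ and $\fg$ from Theorem~\ref{thm:div}, put $\fr=\|\vartheta\|+1$, take $\fc$ from Theorem~\ref{thm:conv}, and decrease $\fg$ so that $\fg\le\min\{1,\fc/3\}$. The learning rates $\gamma_n=\gamma(n+1)^{-\alpha}$ satisfy $t_n\to\infty$ and the first two conditions in \eqref{eq:rates}. Item~(i) thus follows from item~(i) in Theorem~\ref{thm:div}. If $\alpha<\frac13$, then $t_n\ge\gamma n^{1-\alpha}$ implies $\gamma_n\sqrt{t_n}\to\infty$, and Theorem~\ref{thm:div} gives item~(ii). If $\alpha\ge\frac13$, then $t_n\le\frac32n^{2/3}$ implies $\gamma_n(1+\sqrt{t_n})\le3\gamma\le\fc$, and Theorem~\ref{thm:conv} gives item~(iii).
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BM} F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}, 2013.

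\bibitem{BH} Beyond homogeneity: A classification of conservation laws in neural networks. Preprint, arXiv:2612.50600.

\bibitem{CJRR} P.~Cheridito, A.~Jentzen, A.~Riekert, and F.~Rossmannek. A proof of convergence for gradient descent in the training of artificial neural networks for constant target functions. arXiv:2102.09924, 2021.

\bibitem{CJR} P.~Cheridito, A.~Jentzen, and F.~Rossmannek. Non-convergence of stochastic gradient descent in the training of deep neural networks. arXiv:2006.07075, 2020.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.} 29 (2019), 207--239.

\bibitem{DK} S.~Dereich and S.~Kassing. Convergence of stochastic gradient descent schemes for {\L}ojasiewicz-landscapes. arXiv:2102.09385, 2021.

\bibitem{DJR} T.~Do, A.~Jentzen, and A.~Riekert. Non-convergence to the optimal risk for Adam and stochastic gradient descent optimization in the training of deep neural networks. arXiv:2503.01660, 2025.

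\bibitem{GJL} D.~Gallon, A.~Jentzen, and F.~Lindner. Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. arXiv:2211.15641, 2022.

\bibitem{GH} B.~Gess and D.~Heydecker. Large spikes in stochastic gradient descent: A large-deviations view. arXiv:2603.10079, 2026.

\bibitem{HJK} M.~Hutzenthaler, A.~Jentzen, and P.~E.~Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A} 467 (2011), 1563--1576.

\bibitem{HJPRS} M.~Hutzenthaler, A.~Jentzen, K.~Pohl, A.~Riekert, and L.~Scarpa. Convergence proof for stochastic gradient descent in the training of deep neural networks with ReLU activation for constant target functions. arXiv:2112.07369, 2021.

\bibitem{JR} A.~Jentzen and A.~Riekert. A proof of convergence for stochastic gradient descent in the training of artificial neural networks with ReLU activation for constant target functions. arXiv:2104.00277, 2021.

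\bibitem{KGDJ} J.~Kranz, D.~Gallon, S.~Dereich, and A.~Jentzen. SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572, 2025.

\bibitem{Lew} A.~Lewkowycz, Y.~Bahri, E.~Dyer, J.~Sohl-Dickstein, and G.~Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218, 2020.

\bibitem{Liu} W.~Liu et al. Iterative machine teaching. \emph{ICML}, 2017.

\bibitem{MJ} V.~V.~Mai and M.~Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. \emph{ICML}, 2020.

\bibitem{MGP} S.~Marcotte, R.~Gribonval, and G.~Peyr\'e. Abide by the law and follow the flow: Conservation laws for gradient flows. \emph{NeurIPS}, 2023.

\bibitem{Mon} R.~Montgomery. \emph{A Tour of Subriemannian Geometries, Their Geodesics and Applications}. American Mathematical Society, 2002.

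\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.

\bibitem{Shu} I.~Shumailov et al. Manipulating SGD with data ordering attacks. \emph{NeurIPS}, 2021.

\end{thebibliography}

\end{document}
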